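# When Secrecy for Recent Messages Costs No Rate on a Gaussian Multiple Access Wiretap Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shah and Sharma showed that a slotted multiple access wiretap channel (MAC-WT) can attain the Shannon capacity region while recent messages stay secret, provided each user starts with an advantage over the eavesdropper (Eve). We find exactly when this is possible in two real Gaussian models, assuming average power constraints, independent uniform messages and privately randomized encoders. The first model has two users, fixed gains, one antenna at the receiver (Bob), and any number of antennas at the users and at Eve. A user's rate must be zero if Eve can linearly reproduce Bob's signal, or that user's part of it, with no more noise than Bob has. Secrecy imposes no other constraint. The second model has any number of single-antenna users, a single-antenna Eve, and i.i.d. block fading with almost surely nonzero gains. For every coherence length and all common state information at the users, the region is zero if Bob's gains are stochastically degraded with respect to Eve's, and is the whole ergodic capacity region otherwise. In both models the same conditions decide whether the ordinary secrecy capacity is positive, and the codes need no knowledge of Eve's channel.

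---

The wiretap channel was introduced by Wyner [1], and its secrecy capacity was found in general by Csiszár and Körner [2]. For a single Gaussian link with several antennas, this capacity is zero exactly when Bob's channel is a degraded version of Eve's [3].

With several users the situation is different, because one user can jam Eve on behalf of another [4], [5]. Structured jamming gives positive secure degrees of freedom [6], [7]. For several antennas, achievable rates are given in [8] and the secure degrees of freedom in [9]. These vanish when Eve has as many antennas as the users together, and so do not tell whether any secrecy remains.

Fading wiretap channels are studied in [10]. In [11], bursty signalling gives a positive rate against a Rayleigh fading Eve who is stronger on average. Stochastic orders give sufficient conditions for degradedness in [12]. Fading multiple access channels are treated in [13] and [14], where the users know at least Bob's gains.

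The rate lost to secrecy can be recovered if only part of the data must be secret at a time [15], [16]. Shah and Sharma [17] require secrecy for a window of recent messages. They use earlier messages as keys and reach the Shannon capacity region. Under fading, they assume that each user's gain to Bob exceeds its gain to Eve with positive probability.

In this paper we ask for the necessary and sufficient condition. Any positive advantage over Eve, however small, can be turned into the full rate. Hence we need the exact boundary at which secrecy becomes possible, and approximate capacity results are of no use. We find this boundary for two users with a single-antenna Bob and an arbitrary array at Eve (Theorem 3.1), and for fading with nonzero gains and a single-antenna Eve (Theorem 4.1). To our knowledge, only special cases and sufficient conditions were known. For two users with fixed gains and arrays at both receivers, we locate the boundary within 3 dB (Theorem 3.2).

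The proofs use two signals. In the first, a user sends a rare pulse, and the other users send rare decoys which Eve confuses with it. In the second, the users put faint ripples on their input densities, which combine at Bob. The first builds on bursty signalling [11] and on the use of skewed priors to compare channels [18]. The second is related to lattice jamming [6] and to the Fourier analysis of lattice wiretap codes [19]. Keys are extracted by the standard method of [20], [21].

Section 1 gives the channel model and recalls a known result. Section 2 converts an advantage over Eve into the Shannon rate and proves a converse. Section 3 treats a multi-antenna Eve, Section 4 treats fading, and Section 5 concludes. Four lemmas are proved in the Appendix.

Information is measured in bits. Entropy is denoted by $\mathsf H$ and the binary entropy function by $\mathsf H_b$. An upper bar denotes a sequence, and $\|\cdot\|$ is the Euclidean or operator norm.

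## 1. Gaussian Multiple Access Wiretap Channel

There are $K$ users. User $i$ sends $X_i\in\mathbb R^{d_i}$, and $X$ is the column formed by all the inputs. Bob and Eve receive

$$Y=HX+\Xi,\qquad Z=GX+\Xi', \tag{1}$$

where $H=(H_1,\dots,H_K)$, $G=(G_1,\dots,G_K)$, and the noise entries are i.i.d. standard Gaussian. For a set $J$ of users, $\Pi_J$ is the projection which sets the inputs outside $J$ to zero.

The state $\Sigma=(S,H,G)$ is constant over a *block* of $T\ge1$ channel uses, i.i.d. across blocks, and independent of the noise. Both receivers know $\Sigma$. The users learn only the real vector $S$, at the start of each block. Thus a constant $S$ means no channel state information (CSI), and $S=(H,G)$ means full CSI. We assume $\mathbb E\log(1+\|H\|)<\infty$. The long term average of $\mathbb E\|X_i\|^2$ is at most $P_i>0$. There is no peak constraint, feedback or shared randomness.

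Without Eve, the capacity region $\mathcal C$ is the usual ergodic region (see, e.g., [22], [23]). It is the closure of the union, over covariances $Q_i(S)$ with $\mathbb E\operatorname{tr}Q_i(S)\le P_i$, of the sets

$$\sum_{j\in J}R_j\le\frac12\,\mathbb E\log\det\Big(I+\sum_{j\in J}H_jQ_j(S)H_j^{\mathsf T}\Big)\quad\text{for all }J .$$

**Definition 1.1.** A *scheme* groups the blocks into slots of $n$ blocks and designates a set of *message slots* with limiting density $\lambda$. In the $k$th message slot, user $i$ has a new message $W_k^{(i)}$, uniform on $\{0,1\}^{b_i}$. All messages are independent. Each user's inputs depend on its own messages so far, its private randomness, and the values of $S$ so far. At the end of this slot Bob estimates $W_k=(W_k^{(1)},\dots,W_k^{(K)})$. Everything Eve has received up to then, including the states, is denoted by $\overline Z_k$. The rate of user $i$ is $\lambda b_i/(nT)$.

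**Definition 1.2.** A rate vector $R$ is *achievable for recent messages* if, for every $N\ge1$ and $\epsilon>0$, some scheme has rates at least $R_i-\epsilon$ and satisfies, for all $k$,

$$\Pr(\widehat W_k\ne W_k)\le\epsilon,\qquad I(W_{k-N+1},\dots,W_k;\overline Z_k)\le nT\epsilon. \tag{2}$$

Messages with indices below 1 are omitted. The set of achievable vectors is $\mathcal C_{\rm rec}$.

This is the collective leakage criterion of [17]. The usual converse, with Fano's inequality applied to each message slot, gives $\mathcal C_{\rm rec}\subseteq\mathcal C$.

**Definition 1.3.** A *probe* for user $i$ is a transmission over a fixed number of blocks, with finite expected energy. User $i$ draws a uniform sign $V\in\{-1,1\}$, on which its inputs may depend. Apart from this, each user uses only its private randomness and the values of $S$ seen in these blocks. The probe is *successful* if

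$$g\triangleq I(V;\overline Y\mid\overline\Sigma)-I(V;\overline Z\mid\overline\Sigma)>0. \tag{3}$$

The *ordinary secrecy capacity* of user $i$ is its largest rate when its whole message must be secret and the other users act as helpers. The following is the direct part of the wiretap coding theorem ([2]; see [24] for continuous outputs), with silent blocks added to meet the power constraints.

**Theorem 1.1.** *A user with a successful probe has positive ordinary secrecy capacity.*

## 2. Enhancing the Secrecy-Rate Region with a Finite Key Buffer

In this section we show that one successful probe per user is enough. This is the principle of [17], with the chain of previous messages replaced by a key that is used cyclically and then renewed. The change allows strong secrecy uniformly in time and a design that does not depend on Eve. It also allows old messages to be published. Delayed disclosure was studied for the Shannon cipher system in [25].

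Let $\overline X_k$ denote the inputs of all users in the first $k$ message slots.

**Theorem 2.1.** *Fix the law of $(S,H)$, a vector $R\in\mathcal C$, a window length $N$, and a countable list of probes for each user. From these data alone one can construct schemes indexed by $m$, and finite delays $D_m$, with the following properties as $m\to\infty$. The rates are at least $R_i-o(1)$, and the error probability tends to zero uniformly in $k$. If every user with $R_i>0$ has a successful probe in its list, then also*

$$\sup_k I\big(W_{k-N+1},\dots,W_k\,;\,\overline Z_k,\overline X_k,W_1,\dots,W_{k-D_m}\big)\to0. \tag{4}$$

*In that case $R\in\mathcal C_{\rm rec}$.*

*Proof.* Take an ordinary MAC code over $n$ blocks which meets the power constraints, has error probability at most $1/m$, and has $b_i/(nT)\ge R_i-1/m$. Take $b_i=0$ if $R_i=0$, and put $b=\sum_ib_i$. The scheme consists of independent frames. Each frame has a key phase followed by $L$ message slots.

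*Key phase.* For each user $i$ with $R_i>0$, and each of the first $m$ probes in its list, we do the following with fresh randomness.

1. The probe is run $\ell$ times. We regard the signs as a binary vector $\overline V$.
2. User $i$ computes a Slepian–Wolf description [26] $F$ of $\overline V$, of length
$$f=\big\lceil\ell\,\big(\mathsf H(V\mid\overline Y,\overline\Sigma)+1/m\big)\big\rceil .$$
It also draws a uniform $Nb_i\times\ell$ binary matrix $\Phi$.
3. It sends $(F,\Phi)$ to Bob reliably and without secrecy. This is possible since $R_i>0$.

The key of user $i$ is the XOR of the vectors $\Phi\overline V$ obtained from its probes. The conditional entropy in step 2 depends on the state law only through $(S,H)$. We choose $\ell\ge m(1+Nb)$, and the codes in step 3, so that Bob recovers all keys with probability at least $1-1/m$. We pad the phase with silence until it fills a whole number of slots and meets the power constraints.

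*Message slots.* User $i$ splits its key into $N$ pads of $b_i$ bits. In message slot $k$ it XORs $W_k^{(i)}$ with pad number $k\bmod N$ and sends the result with the ordinary code. These ciphertexts are uniform, and are independent of each other and of the key phase. Hence the error probability in each slot is at most $2/m$. We take $L\ge N$ so large that $\lambda\ge1-1/m$, and put $D_m=N+L$.

*Leakage Rate Analysis.* Fix a successful probe of user $i$, with advantage $g$. It is among the first $m$ probes for all large $m$. Let $E$ be Eve's view of its $\ell$ runs, and put

$$c=\ell\,\big(\mathsf H(V\mid\overline Z,\overline\Sigma)-g/4\big).$$

The variable $-\log P(\overline V\mid E)$ is a sum of $\ell$ i.i.d. terms. They have finite variance because $V$ is binary. By Chebyshev's inequality, $\Pr(P(\overline V\mid E)>2^{-c})=O(1/\ell)$. Also,

$$Nb_i+f-c\le\ell\,(2/m-3g/4)+1 .$$

By Lemma A.1, $\Phi\overline V$ is within total variation $O(1/\ell)$ of being uniform and independent of $(\Phi,F,E)$. The implied constant does not depend on $m$.

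Eve's view of step 3 is a randomized function of $(F,\Phi)$. The runs belonging to different probes or different users are independent. Therefore the keys of any two frames are jointly within $\delta=O(1/\ell)$ of being uniform and independent of Eve's view of their key phases.

A window of $N$ messages meets at most two frames, and $W_1,\dots,W_{k-D_m}$ belong to earlier frames. Let $E'$ be Eve's view of the key phases of the frames which the window meets. The messages in the window use distinct pads. Denote these pads together by $M$, a string of $\kappa\le Nb$ bits.

Give Eve all the ciphertexts, $E'$, and the complete record of the earlier frames. Her observations in (4) are a randomized function of these. Given the ciphertexts, the window and $M$ determine each other. The ciphertexts and the earlier frames are jointly independent of $(M,E')$. Thus the leakage in (4) is at most $\kappa-\mathsf H(M\mid E')$.

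We can couple $M$ with a uniform string $U$, independent of $E'$, so that $\Pr(U\ne M)\le\delta$. For large $m$, Fano's inequality gives

$$\kappa-\mathsf H(M\mid E')\le\mathsf H(U\mid M)\le\delta Nb+\mathsf H_b(\delta).$$

This tends to zero because $\ell\ge m(1+Nb)$. ∎

*Remark.* Since (4) gives Eve the codewords of the message slots, it also implies the individual leakage constraints of [17], which condition on the other user's current codeword. The inputs of the key phase must stay private.

The converse applies when Eve can imitate Bob after cancelling some of the users.

**Theorem 2.2.** *Let $i\in J$. Suppose there is a random matrix $C$ with $\|C\|\le1$, jointly distributed with $(S,G)$, such that $(S,CG)$ has the same law as $(S,H\Pi_J)$. Then $R_i=0$ for all $R\in\mathcal C_{\rm rec}$, and user $i$ has zero ordinary secrecy capacity.*

*Proof.* In each block Eve draws $C$ given $(S,G)$. She then draws $(H',G')$ from the conditional law of $(H,G)$ given $S$ and $H\Pi_J=CG$. She runs her own copies of the encoders outside $J$, with fresh messages and randomness and the true values of $S$. Let $X'$ contain their inputs, with zeros in the coordinates of $J$. She draws Gaussian noise $\Xi''$ with covariance $I-CC^{\mathsf T}$ and forms

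$$Y'=CZ+H'X'+\Xi''=H'(\Pi_JX+X')+(C\Xi'+\Xi'').$$

The last term is standard Gaussian and independent of the states and inputs. Given the sequence of values of $S$, the users are independent of each other and of the gains. Hence the messages of user $i$ and the sequence $(S,H',G',Y')$ have the same joint law as those messages and Bob's observations.

So Eve can run Bob's decoder and find $W_k^{(i)}$ with error probability at most $\epsilon$. For $\epsilon\le1/2$, Fano's inequality and (2) give

$$(1-\epsilon)(R_i-\epsilon)\le\epsilon+\mathsf H_b(\epsilon).$$

Letting $\epsilon\to0$ gives $R_i=0$. The same argument applies to an ordinary wiretap code. ∎

## 3. MAC-WT with a Multi-Antenna Eavesdropper

In this section $H$ and $G$ are fixed. For a matrix $A$, define the compact convex set of row vectors

$$\mathcal E(A)=\{cA:\|c\|\le1\}.$$

Thus $u\in\mathcal E(G)$ means that Eve can combine her antennas to obtain $uX$ plus noise of variance at most one.

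Let $K=2$, and let Bob have one antenna, so that $H=(h_1,h_2)$ is a row vector. We call user 1 *exposed* if

$$(h_1,h_2)\in\mathcal E(G)\quad\text{or}\quad(h_1,0)\in\mathcal E(G).$$

For user 2 we replace $(h_1,0)$ by $(0,h_2)$.

**Theorem 3.1.** *Consider two users, fixed gains and a single-antenna Bob. The users and Eve may have any numbers of antennas. Then*

$$\mathcal C_{\rm rec}=\{R\in\mathcal C:\ R_i=0\text{ for every exposed user }i\}. \tag{5}$$

*A user has positive ordinary secrecy capacity if and only if it is not exposed.*

We first describe the two probes used in the proof.

*Pulse probe.* This is defined for any $K$. It has a vector $a$ for user $i$, a finite set $\mathcal W_j$ of nonzero vectors (decoys) for each $j\ne i$, numbers $p,q>0$, and a large scale $t$. Put $\pi=e^{-pt^2}$.

- If $V=-1$, user $i$ sends $0$. If $V=1$, it sends $ta$ with probability $2\pi$, and $0$ otherwise.
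- User $j\ne i$ sends each $tw$, $w\in\mathcal W_j$, with probability $e^{-qt^2}$, and $0$ otherwise.

For a receiver with gain matrix $A$, define

$$\Delta(A)=\min_{w_j\in\mathcal W_j\cup\{0\}}\Big\{q\,\#\{j:w_j\ne0\}+\frac12\Big\|A_ia-\sum_{j\ne i}A_jw_j\Big\|^2\Big\}. \tag{6}$$

This is the exponent of the likeliest way in which decoys and noise can imitate a pulse. By Lemma A.2, the receiver's information about $V$ is $(1+o(1))\pi$ if $\Delta(A)>p$, and $o(\pi)$ if $\Delta(A)<p$.

It follows that user $i$ has a successful probe whenever there are input vectors $x^1,\dots,x^\tau$ with

$$\sum_{l}\|Gx^l\|^2<\min_{J\ni i}\ \sum_{l}\|H\Pi_Jx^l\|^2. \tag{7}$$

To see this, regard $\tau$ channel uses as one use with block diagonal gains. Let $x_j$ be the part of $(x^1,\dots,x^\tau)$ belonging to user $j$. Take $a=x_i$ and $\mathcal W_j=\{-x_j\}\setminus\{0\}$. Bob's value of $\Delta$ is at least half the right side of (7). Eve's is at most $(K-1)q$ plus half the left side. For small $q$ we can place $p$ strictly between them. All parameters can be taken rational.

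*Ripple probe.* This is defined for $K=2$ and $H=(h_1,h_2)$. Let $\varphi_\sigma$ denote the density of $\mathcal N(0,\sigma^2I)$. The two users draw their inputs from the densities

$$\varphi_\sigma(x_1)\big(1+V\sin(th_1x_1)\big)\qquad\text{and}\qquad\varphi_\sigma(x_2)\big(1+\tfrac12\sin(th_2x_2)\big). \tag{8}$$

These integrate to one because the sine is odd.

*Proof of Theorem 3.1.* Theorem 2.2 applies to an exposed user $i$, with $J=\{1,2\}$ or $J=\{i\}$. By Theorems 1.1 and 2.1, it remains to find a successful probe for a user who is not exposed. Let this be user 1, and put

$$u_s=(h_1,sh_2).$$

Then $u_0,u_1\notin\mathcal E(G)$.

*Case 1: the segment $\{u_s:0\le s\le1\}$ does not meet $\mathcal E(G)$.* Disjoint compact convex sets are strictly separated. So there is a vector $x$ with

$$\min(u_0x,\,u_1x)>\max_{u\in\mathcal E(G)}ux=\|Gx\|.$$

This gives (7) with $\tau=1$, and a pulse probe succeeds.

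*Case 2: $u_s\in\mathcal E(G)$ for some $0<s<1$.* We have

$$u_0=\frac1{1+s}\,u_s+\frac s{1+s}\,u_{-1}.$$

Since $\mathcal E(G)$ is convex and does not contain $u_0$, it does not contain $u_{-1}$. Further, $h_1\ne0$ because $0\in\mathcal E(G)$, and $h_2\ne0$ because $u_s\ne u_0$. By Lemma A.3, a ripple probe succeeds. ∎

*Remark (an example).* Let $Y=X_1+X_2+\Xi$ with scalar inputs. Let Eve observe $(X_1,X_2)$ in Gaussian noise with nonsingular covariance $\Gamma$. Then user 1 has its full Shannon rate exactly when

$$\Gamma_{11}>1\quad\text{and}\quad\Gamma_{11}+2\Gamma_{12}+\Gamma_{22}>1.$$

This holds for $\Gamma_{11}=1.1$, $\Gamma_{12}=0.3$, $\Gamma_{22}=0.1$. Yet when user 2 is silent, Eve is 7 dB stronger than Bob. Gaussian jamming of any power $s$ leaves her with noise variance $1.1-0.09/(0.1+s)$, which is less than Bob's $1+s$. She can also decode any code of user 2 that Bob can decode.

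For general antenna numbers, put

$$\beta_J=\inf\{\|Gx\|^2:\|H\Pi_Jx\|=1\},$$

with $\inf\emptyset=\infty$. In Theorem 3.1, user $i$ is exposed exactly when $\max_{J\ni i}\beta_J\ge1$.

**Theorem 3.2.** *Consider fixed gains, any $K$, and any numbers of antennas. If $\max_{J\ni i}\beta_J\ge1$, then $R_i=0$ throughout $\mathcal C_{\rm rec}$. If $\sum_{J\ni i}\beta_J<1$, then user $i$ has a successful probe.*

*Proof.* If $\beta_J\ge1$, then $\|H\Pi_Jx\|\le\|Gx\|$ for all $x$. So $H\Pi_J=CG$ for a contraction $C$, and Theorem 2.2 applies. If the sum is less than one, choose for each $J\ni i$ a vector $x^J$ with $\|H\Pi_Jx^J\|=1$, in such a way that $\sum_J\|Gx^J\|^2<1$. These vectors satisfy (7). ∎

For two users the sum has two terms. So if Eve's signal-to-noise ratio is scaled, Theorem 3.2 locates the threshold for each user within a factor of two, i.e., 3 dB.

*Remark (many users).* When $K$ is part of the input, it is NP-hard to decide whether a user's rate must be zero. Given integers $z_1\ne0,z_2,\dots,z_K$, put

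$$x=(z_1,-z_2,\dots,-z_K)^{\mathsf T},\qquad H=(1,\dots,1),\qquad G=K(\|x\|^2I-xx^{\mathsf T}).$$

If a subset of $z_2,\dots,z_K$ sums to $z_1$, then $H\Pi_Jx=0$ for some $J\ni1$. In that case $H\Pi_J\in\mathcal E(G)$, so $R_1=0$. Otherwise (7) holds for user 1, because $Gx=0$.

## 4. Fading MAC-WT with Arbitrary State Information

We now consider $K\ge1$ single-antenna users and a single-antenna Eve. Bob may have several antennas. We assume that

$$G_j\ne0\ \text{ and }\ H_j\ne0\quad\text{for all }j,\text{ almost surely.} \tag{9}$$

This holds whenever the gains have densities. The law of $(S,H,G)$ is otherwise as general as in Section 1.

**Definition 4.1.** Bob is *stochastically degraded* if there is a random column vector $C$ with $\|C\|\le1$, jointly distributed with $(S,G)$, such that $(S,CG)$ has the same law as $(S,H)$.

For two users and a single-antenna Bob, this says two things. Given $S$, the ratios $H_2/H_1$ and $G_2/G_1$ have the same law. Given $S$ and the value of the ratio, $|G_1|$ is stochastically at least as large as $|H_1|$.

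**Theorem 4.1.** *Let the users and Eve have one antenna each, assume (9), and let $T\ge1$ be arbitrary. If Bob is stochastically degraded, then $\mathcal C_{\rm rec}=\{0\}$ and every user has zero ordinary secrecy capacity. Otherwise $\mathcal C_{\rm rec}=\mathcal C$ and every user has positive ordinary secrecy capacity.*

*Proof.* The first statement is Theorem 2.2 with $J=\{1,\dots,K\}$. Suppose that Bob is not stochastically degraded, and fix a user $i$. By Theorems 1.1 and 2.1, it suffices to construct a successful probe.

We use a pulse probe with $a=1$ in one channel use of a block. User $i$ stays silent unless $S$ lies in a set $B$, to be chosen. Lemma A.2 gives pointwise limits and a uniform bound, so Fatou's lemma yields

$$\liminf_{t\to\infty}\pi^{-1}I(V;Y\mid\Sigma)\ge\Pr(S\in B,\ \Delta(H)>p),$$

$$\limsup_{t\to\infty}\pi^{-1}I(V;Z\mid\Sigma)\le\Pr(S\in B,\ \Delta(G)\ge p).$$

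Hence it is enough to arrange that

$$\Pr(S\in B,\ \Delta(H)>p)>\Pr(S\in B,\ \Delta(G)\ge p). \tag{10}$$

For a rational $r>0$ and an integer $m>4/r^2$, put

$$p=r^2/2,\qquad q=p-1/m,\qquad\mathbb G_m=\{w\in m^{-1}\mathbb Z:\ 0<|w|\le m\}.$$

Then $2q>p$, so every term of (6) with two or more decoys exceeds $p$. We write $\Delta_m$ to show the dependence on $m$.

*Case 1: $H$ has rank at least two with positive probability.* By (9), there are $j\ne i$ and a rational $r>0$ such that, with positive probability, $H_i$ is at distance more than $r$ from the line spanned by $H_j$. Take $\mathcal W_j=\mathbb G_m$, no other decoys, and $B$ the whole space. On this event $\Delta_m(H)>p$ for every $m$.

For each $G$ satisfying (9) and all large $m$, some decoy lies within $1/m$ of $G_i/G_j$. Hence, for large $m$,

$$\Delta_m(G)\le p-\frac1m+\frac{G_j^2}{2m^2}<p.$$

So the right side of (10) tends to zero, and (10) holds for large $m$.

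*Case 2: $H$ has rank one almost surely.* For a rank one matrix $A$ with nonzero columns, put $\rho(A)=\|A_i\|$, and define $\theta(A)=(\theta_j)_{j\ne i}$ by $A_j=\theta_jA_i$. Lemma A.4 gives a rational $r>0$, a box $B$, and a product $\Theta=\prod_{j\ne i}\Theta_j$ of compact intervals not containing zero, such that

$$\Pr\big(S\in B,\ \theta(H)\in\operatorname{int}\Theta,\ \rho(H)>r\big)>\Pr\big(S\in B,\ \theta(G)\in\Theta,\ \rho(G)\ge r\big). \tag{11}$$

We choose decoys which hide the pulse in all directions outside $\Theta$:

$$\mathcal W_j=\{w\in\mathbb G_m:\ 1/w\notin\Theta_j\}.$$

The term of (6) with no decoy is $\rho^2/2$. The term with the single decoy $w\in\mathcal W_j$ is

$$p-\frac1m+\frac12\rho^2\theta_j^2\Big(\frac1{\theta_j}-w\Big)^2. \tag{12}$$

For a fixed $A$ we have the following.

- If $\rho>r$ and $\theta\in\operatorname{int}\Theta$, the distance from $1/\theta_j$ to $\mathcal W_j$ is bounded away from zero, uniformly in $m$. So $\Delta_m(A)>p$ for large $m$.
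- If $\rho<r$, then $\Delta_m(A)<p$ for every $m$.
- If $\theta_j\notin\Theta_j$ for some $j$, then for large $m$ a decoy lies within $1/m$ of $1/\theta_j$. Then (12) is $p-1/m+O(1/m^2)$, so $\Delta_m(A)<p$ for large $m$.

By Fatou's lemma, the lower limit in $m$ of the left side of (10) is at least the left side of (11). Likewise, the upper limit of the right side of (10) is at most the right side of (11). Hence (10) holds for large $m$. ∎

*Remark (no knowledge of Eve).* All probes in Sections 3 and 4 can be taken with rational parameters. They then form a countable list which does not involve $G$. By Theorem 2.1, for given $R$ and $N$, a single sequence of schemes satisfies (4) against every Eve for whom Theorem 3.1 or Theorem 4.1 allows the rate $R$. The speed of convergence depends on Eve.

*Remark (comparison with [17]).* For a single-antenna Bob, the fading theorem of [17] assumes $\Pr(|H_i|>|G_i|)>0$ for each $i$. Under (9) and full CSI this is not necessary. It is enough that $H$ and $G$ fail to be collinear with positive probability, however strong Eve is. Without CSI the assumption is not sufficient. If $H$ and $G$ are independent with the same density, it holds, but $\mathcal C_{\rm rec}=\{0\}$. Thus the statement in [17] for users without CSI needs a further hypothesis, which Theorem 4.1 supplies.

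As an example, take no CSI and independent gains $H_j\sim\mathcal N(0,\sigma_j^2)$ and $G_j\sim\mathcal N(0,\tau_j^2)$, with $\sigma_j,\tau_j>0$. The whole ergodic region is achievable unless all the ratios $\sigma_j/\tau_j$ equal one common number which is at most one.

## 5. Conclusions

We have determined the capacity region with secrecy for recent messages in two Gaussian models. In both, a user loses its rate only when Eve can imitate Bob, possibly after cancelling another user. The same conditions give the exact boundary of positive ordinary secrecy capacity.

The key phase can be very long and can have large peaks, so the results do not cover peak constraints or bounded start-up time. For a multi-antenna Eve, we have not found the exact boundary when Bob also has several antennas, when there are three or more users, or when the gains fade.

## Appendix

The first lemma is a standard form of the leftover hash lemma [20].

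**Lemma A.1.** *Let $\overline V\in\{0,1\}^\ell$ and $E$ be jointly distributed, and let $F$ be a function of $\overline V$ with at most $2^f$ values. Let $\Phi$ be a uniform $\kappa\times\ell$ binary matrix and $U$ a uniform string of $\kappa$ bits, both independent of everything else. For every $c$, the total variation distance between $(\Phi\overline V,\Phi,F,E)$ and $(U,\Phi,F,E)$ is at most*

$$\Pr\big(P(\overline V\mid E)>2^{-c}\big)+2^{(\kappa+f-c)/2}.$$

*Proof.* Condition on $E=e$. Discarding the strings with $P(v\mid e)>2^{-c}$ costs at most their probability. Restrict the remaining measure to $F=\phi$, and let its mass be $p_\phi$.

Two distinct strings collide under $\Phi$ with probability $2^{-\kappa}$. So the expected squared $\ell_2$ distance between the image of this measure and the uniform measure of the same mass is at most $2^{-c}p_\phi$. By the Cauchy–Schwarz inequality, the expected $\ell_1$ distance is at most $(2^{\kappa-c}p_\phi)^{1/2}$. Sum over $\phi$, using $\sum_\phi\sqrt{p_\phi}\le2^{f/2}$, and average over $e$. ∎

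The next two lemmas use the function $\psi(\delta)=1-\mathsf H_b((1+\delta)/2)$ on $[-1,1]$. Its power series is even, has nonnegative coefficients, and starts with $\delta^2/(2\ln2)$. Since $\psi(1)=1$,

$$\delta^2/2\le\psi(\delta)\le\delta^2. \tag{13}$$

If an observation has density $\mu+Vd$ given the uniform sign $V$, then its mutual information with $V$ is $\int\mu\,\psi(d/\mu)$.

**Lemma A.2.** *For a pulse probe, let $I_t(A)=I(V;AX+\Xi)$. Whenever $t$ is large enough for the probe to be defined, $I_t(A)/\pi\le1+4\pi$ for every $A$. As $t\to\infty$, $I_t(A)/\pi$ tends to $1$ if $\Delta(A)>p$, and to $0$ if $\Delta(A)<p$.*

*Proof.* Let $f_1$ and $f_0$ be the output densities when user $i$ does and does not send the pulse, averaged over the decoys. Then

$$\mu=(1-\pi)f_0+\pi f_1,\qquad d=\pi(f_1-f_0).$$

Put $\delta=d/\mu$ and $\chi(\delta)=\psi(\delta)/\delta$, with $\chi(0)=0$. The function $\chi$ is continuous, $\chi(1)=1$, and $|\chi(\delta)|\le|\delta|$ by (13). We have

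$$I_t(A)/\pi=\int(f_1-f_0)\,\chi(\delta).$$

Since $\pi\le1/2$, we have $\mu\ge f_0/2$. Hence $\int f_0|\delta|\le2\pi\int|f_1-f_0|\le4\pi$, and

$$\Big|I_t(A)/\pi-\int f_1\,\chi(\delta)\Big|\le4\pi. \tag{14}$$

This proves the uniform bound.

Under $f_1$, no decoy is sent with probability tending to one. The output is then $y=tA_ia+\xi$, with $\xi$ standard Gaussian. Fix $\xi$. Both $f_1(y)$ and $f_0(y)$ are finite sums of Gaussian terms, and their largest terms give

$$t^{-2}\ln f_1(y)\to0,\qquad t^{-2}\ln f_0(y)\to-\Delta(A).$$

So $\Lambda=\pi f_1(y)/f_0(y)$ satisfies $t^{-2}\ln\Lambda\to\Delta(A)-p$. Since

$$\delta=\frac{\Lambda-\pi}{\Lambda+1-\pi},$$

we get $\delta\to1$ if $\Delta(A)>p$, and $\delta\to0$ if $\Delta(A)<p$. Bounded convergence in (14) completes the proof. ∎

**Lemma A.3.** *Let $h_1,h_2\ne0$ and $u_s=(h_1,sh_2)$. If $u_{-1},u_0,u_1\notin\mathcal E(G)$, then the ripple probe is successful for some integers $\sigma$ and $t$.*

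*Proof.* Let $\mathbb E_0$ refer to the reference law $X\sim\mathcal N(0,\sigma^2I)$. Consider a receiver with output $y=AX+\Xi$. Under the reference law, $uX$ given $y$ is Gaussian. Its mean $\hat u(y)$ is linear in $y$, and its variance is

$$v_A(u)=\min_c\big\{\|c\|^2+\sigma^2\|u-cA\|^2\big\}.$$

If $u\notin\mathcal E(A)$, then by compactness $u$ has positive distance from $(1+\eta)\mathcal E(A)$ for some $\eta>0$. Hence $v_A(u)\ge(1+\eta)^2$ for all large $\sigma$.

The vectors $u_0$ and $u_{-1}$ are not multiples of $H=u_1$, so they lie outside $\mathcal E(H)$. We can therefore fix an integer $\sigma$ and a number $\gamma>1$ such that

$$v_G(u_{-1}),\ v_G(u_0),\ v_G(u_1),\ v_H(u_{-1}),\ v_H(u_0)\ \ge\ \gamma.$$

On the other hand, $v_H(u_1)\le1$, as is seen by taking $c=1$.

Multiply out the densities in (8). Relative to the reference output law, the output density given $V$ is $\mu+Vd$, where

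$$\mu=\mathbb E_0\big[1+\tfrac12\sin(th_2X_2)\,\big|\,y\big]\in\big[\tfrac12,\tfrac32\big],$$

$$d=\mathbb E_0\big[\sin(tu_0X)+\tfrac14\cos(tu_{-1}X)-\tfrac14\cos(tu_1X)\,\big|\,y\big].$$

By (13), the receiver's information about $V$ lies between $\frac13\mathbb E_0d^2$ and $2\,\mathbb E_0d^2$. Also,

$$\mathbb E_0\big[e^{\mathrm{i}tuX}\,\big|\,y\big]=e^{\mathrm{i}t\hat u(y)}\,e^{-t^2v_A(u)/2}.$$

For Eve this gives $|d|\le\frac32e^{-\gamma t^2/2}$, so

$$I(V;Z)\le\tfrac92\,e^{-\gamma t^2}.$$

For Bob, $\hat u_1(y)$ is a centred Gaussian variable, so $\mathbb E_0\cos^2(t\hat u_1(y))\ge\frac12$. The triangle inequality gives

$$(\mathbb E_0d^2)^{1/2}\ge\frac1{4\sqrt2}\,e^{-t^2/2}-\frac54\,e^{-\gamma t^2/2}.$$

Since $\gamma>1$, we obtain $I(V;Y)>I(V;Z)$ for all large $t$. ∎

**Lemma A.4.** *In the setting of Section 4, suppose that $H$ has rank one almost surely and that Bob is not stochastically degraded. Then (11) holds for a rational $r>0$ and compact boxes $B$ and $\Theta$ with rational corners, where no $\Theta_j$ contains zero.*

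*Proof.* Let $\Omega$ be the open set of pairs $(s,\theta)$ with all $\theta_j\ne0$. Define finite measures on $\Omega$ by

$$\mu_r(Q)=\Pr\big((S,\theta(H))\in Q,\ \rho(H)>r\big),\qquad\nu_r(Q)=\Pr\big((S,\theta(G))\in Q,\ \rho(G)>r\big).$$

Consider dyadic cubes $Q=\prod_l(a_l,b_l]$ whose closures lie in $\Omega$. Suppose that $\mu_r(Q)\le\nu_r(Q)$ for all such cubes and all rational $r>0$. Every open subset of $\Omega$ is a countable disjoint union of such cubes. By outer regularity, the inequality then holds for all Borel sets.

Letting $r\downarrow0$ gives an inequality between two probability measures, which must therefore be equal. So $(S,\theta(H))$ and $(S,\theta(G))$ have the same law. For almost every value of this pair, the conditional probability of $\rho(H)>r$ is at most that of $\rho(G)>r$. This holds for all rational $r$ at once, and hence for all $r$.

Draw $(S,\theta)$ from the common law, and use conditional quantiles to couple the norms so that $\rho(H)\le\rho(G)$. Then draw $H$ and $G$ from their respective conditional laws. In this coupling $H=CG$, with $C=H_i/G_i$ and $\|C\|\le1$. This makes Bob stochastically degraded, which is a contradiction.

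Thus $\mu_r(Q)>\nu_r(Q)$ for some such cube and some rational $r>0$. Increase $r$ and all the endpoints of $Q$ by a small rational $\epsilon>0$. As $\epsilon\downarrow0$, the indicators of both $(a+\epsilon,b+\epsilon)$ and $[a+\epsilon,b+\epsilon]$ converge pointwise to that of $(a,b]$. Likewise, the indicators of $(r+\epsilon,\infty)$ and $[r+\epsilon,\infty)$ converge to that of $(r,\infty)$. By bounded convergence, (11) holds for small $\epsilon$, with $B\times\Theta$ the shifted closed cube. ∎
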